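\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{A Short Proof of the $6+4\sqrt2$ Bound for Per-Value Greedy Spectrum Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a local spectrum market with flexible time requests, each user needs exclusive use of one channel for a given total time inside a given window. Huang et al.\ proposed the Per-Value Greedy (PVG) auction for this market. Their main theorem says that PVG, with preemption parameter $1+\sqrt2$, has approximation factor $6+4\sqrt2$. The original proof is a case analysis around each accepted job, and its key inequality can fail.

This paper gives a short, self-contained proof of the theorem for the same algorithm and the same constant, with any number of channels and arbitrary channel availability. It also shows by a four-job example that PVG is not truthful, contrary to a separate claim of the original paper. For integer bids and public windows, known techniques supply a replacement that is truthful, runs in polynomial time and has factor $3$.
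\end{abstract}

\section{Introduction}

A primary user with idle channels can lease them to secondary users by auction. Often a secondary user needs only a certain amount of time before a deadline, and does not mind interruptions. Choosing the most valuable set of such requests contains the knapsack problem, so one looks for allocation rules with a constant approximation factor.

Huang, Sun, Li, Xu, Zhou and Huang \cite{huang} proposed such a rule, PVG. It considers jobs in decreasing order of bid per unit time, and lets a new job preempt accepted ones if it is worth more than $\beta$ times as much. Their Theorem~6 states that the factor is $6+4\sqrt2$, for $\beta=1+\sqrt2$. The argument cuts rejected jobs into imaginary pieces and assigns the pieces to accepted jobs. It then splits the time axis around each accepted job, distinguishes cases by deadlines, and inducts along chains of preemptions. The bound it needs for each accepted job is false in general (Section~\ref{sec:lit}).

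The main contribution here is a proof that needs none of these steps (Lemma~\ref{lem:main} and Theorem~\ref{thm:main}). Among the jobs of an optimal allocation that an accepted job blocks, we keep only the two that reach furthest left and furthest right. The rejection rule pays for the jobs that are kept, and a comparison of total lengths pays for all the others. No outside result is used.

The paper \cite{huang} also asserts that PVG is truthful. That assertion cannot be proved, as Theorem~\ref{thm:not} refutes it. The broader claim, that some truthful polynomial-time auction has factor at most $6+4\sqrt2$, is true. We recover it in Theorem~\ref{thm:truth} from known tools, with discrete bids and public windows as in \cite{huang}. The main proof does not depend on this supplement.

Section~\ref{sec:pre} fixes the model and Section~\ref{sec:pvg} proves the main theorem. Section~\ref{sec:truth} treats truthfulness. Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:con} concludes.

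\section{Preliminaries}\label{sec:pre}

\subsection{Spectrum Auction and Bidding Model}

Local markets do not interact, so we consider a single one, with channels $s_1,\dots,s_M$ and jobs $1,\dots,N$. Channel $s_i$ is available during a set $A_i$. All time sets are finite unions of intervals $[x,y)$, and $|T|$ denotes the total length of $T$.

Job $j$ has a bid, or \emph{weight}, $v_j\ge0$, a length $t_j>0$, an arrival time $a_j$ and a deadline $d_j$. Its \emph{density} is $\eta_j=v_j/t_j$. Serving $j$ on $s_i$ means giving it a subset of $A_i\cap[a_j,d_j)$ of length $t_j$. A job uses at most one channel, and jobs on the same channel get disjoint sets. Jobs whose density is below the reservation price $\eta_s$ are ineligible in every allocation, including the optimal one. For a set $X$ of jobs, $v(X)$ and $t(X)$ denote its total weight and total length.

\subsection{Economic Requirements and Design Target}

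The \emph{social efficiency} of an allocation is the total weight of the jobs it serves, and $\OPT$ is the largest possible efficiency. A rule has \emph{approximation factor} $\rho$ if its set $\A$ of winners always satisfies $\OPT\le\rho\,v(\A)$.

Values and lengths are private, and the other data are public. A job gains its true value if it receives at least its true length, and gains nothing otherwise. Its utility is its gain minus its payment. An auction is \emph{truthful} if no job can ever increase its utility by misreporting its value or its length.

\section{The Approximation Factor of PVG}\label{sec:pvg}

\subsection{Spectrum Allocation Mechanism}

We restate Algorithm~2 of \cite{huang}, with parameter $\beta>1$. A time in $A_i$ is \emph{free} if no currently accepted job holds it on $s_i$. Job $j$ \emph{fits} on $s_i$ if $[a_j,d_j)$ contains at least $t_j$ free time there. When accepted, a job takes the earliest free time from its arrival onward.\footnote{This is our reading of the slot search in \cite{huang}, which starts at the arrival time. The proof uses only that a newly accepted job leaves no free time between its pieces. It therefore also covers a search in the opposite direction, for which the examples below should be reflected in time.}

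Suppose $j$ does not fit on $s_i$, but would fit if $s_i$ were empty. List the jobs holding time of $s_i$ in $[a_j,d_j)$ by nondecreasing density. The \emph{overlap set} of $j$ on $s_i$ is the shortest prefix $J_1,\dots,J_h$ of this list whose removal makes $j$ fit.

PVG gives each eligible job one \emph{round}, in order of nonincreasing density. All ties are broken arbitrarily. The round of $j$ runs as follows.
\begin{enumerate}
\item If $j$ fits on some channel, accept it on the first such channel.
\item Otherwise, look for the first channel on which $v_j$ exceeds $\beta$ times the weight of the overlap set. If there is one, remove (\emph{preempt}) that set and accept $j$ there. Then scan the earlier jobs that are not currently accepted, and accept on that channel each one that fits.
\item If neither step applies, \emph{reject} $j$.
\end{enumerate}
The output $\A$ is the set of accepted jobs after the last round.

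\subsection{Theoretical Analysis}

A job may be accepted more than once. Call each act of acceptance a \emph{placement}. It has the weight, length and density of its job, and it occupies a fixed time set on one channel. Let $V_i$ be the total weight of all placements ever made on $s_i$, including those preempted later.

\begin{lemma}\label{lem:main}
If the jobs of a set $R$ are rejected in their own rounds and can be served together on $s_i$, then $v(R)\le(2\beta+1)V_i$.
\end{lemma}

\begin{IEEEproof}
We work on $s_i$ only, and write $W_j=A_i\cap[a_j,d_j)$. For $j\in R$, say that the placements forming the overlap set of $j$ in its round \emph{block} $j$. Since $j$ was rejected, $v_j$ is at most $\beta$ times their total weight.

Visit the placements from the last made to the first made. At placement $P$, consider the remaining jobs of $R$ that $P$ blocks, if any. Keep one with the earliest arrival and one with the latest deadline (possibly the same job), and delete the others. Let $C$ be the set of jobs that survive all visits, and let $D=R\setminus C$. Each placement blocks at most two jobs of $C$, so
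\[
v(C)\le 2\beta V_i .
\]

It remains to show $v(D)\le V_i$. Fix $\theta>0$. Let $B$ be the union of the time sets of all placements of density at least $\theta$. Call a placement \emph{early} if it is made in the round of a job of density at least $\theta$; up to then, all placements lie in $B$. Let $C'$ consist of the jobs of $C$ blocked by an early placement, and put
\[
U=B\cup\bigcup_{c\in C'}W_c .
\]
For $c\in C'$, the densest member $J_h$ of its overlap set has density at least $\theta$. Removing $J_1,\dots,J_{h-1}$ therefore leaves all of $W_c\setminus B$ free, and yet $c$ does not fit. Hence $|W_c\setminus B|<t_c$, and
\begin{equation}\label{eq:U}
|U|\le |B|+t(C').
\end{equation}

Next, $W_j\subseteq U$ whenever $j$ is deleted at an early placement $P$. We prove this by induction on the order in which placements were made. Let $c,c'$ be the jobs kept at $P$. Each of them is in $C'$ or is deleted at a placement made before $P$, so $W_c\cup W_{c'}\subseteq U$. Both windows meet $P$, and they reach at least as far left and right as that of $j$. Thus any point of $W_j$ outside them lies between two points of $P$. No such point was free just after $P$ was made, so it belongs to $B$. This completes the induction.

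Let $D_\theta=\{j\in D:\eta_j\ge\theta\}$. These jobs are blocked only by early placements, so their sets $W_j$ lie in $U$. A schedule of $R$ therefore serves both $D_\theta$ and $C'$ inside $U$, which gives $t(D_\theta)+t(C')\le|U|$. By \eqref{eq:U},
\[
t(D_\theta)\le|B|\le\sum_{P:\,\eta_P\ge\theta}t_P .
\]
Integrating over $\theta>0$ yields $v(D)\le\sum_P\eta_Pt_P=V_i$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
For every $\beta>1$, PVG has approximation factor $2\beta(\beta+1)/(\beta-1)$. For $\beta=1+\sqrt2$, this is $6+4\sqrt2$.
\end{theorem}

\begin{IEEEproof}
Let $V=\sum_iV_i$, and fix an optimal allocation. Those of its jobs that PVG accepts in their own rounds weigh at most $V$. Applying Lemma~\ref{lem:main} to the others, channel by channel, gives
\[
\OPT\le V+(2\beta+1)V=2(\beta+1)V .
\]
The preempted placements weigh $V-v(\A)$ in total, and each placement preempts at most $1/\beta$ times its own weight. Hence $V-v(\A)\le V/\beta$, that is, $V\le\frac{\beta}{\beta-1}v(\A)$.
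\end{IEEEproof}

\section{Truthful Auction Mechanism Design}\label{sec:truth}

\subsection{PVG Is Not Bid Monotone}

The following example contradicts Lemma~8 and Theorem~9 of \cite{huang}.

\begin{theorem}\label{thm:not}
For $1<\beta<4$, and in particular for $\beta=1+\sqrt2$, no payment rule makes PVG truthful.
\end{theorem}

\begin{IEEEproof}
Take $\eta_s=0$, one channel available during $[0,21)$, and four jobs:
\begin{center}
\begin{tabular}{cccc}
job & bid & length & window\\\hline
$E$ & $4$ & $1$ & $[19,20)$\\
$F$ & $3$ or $5$ & $1$ & $[19,21)$\\
$G$ & $2$ & $1$ & $[20,21)$\\
$H$ & $20$ & $20$ & $[0,20)$
\end{tabular}
\end{center}
If $F$ bids $3$, then $E$ takes $[19,20)$, $F$ takes $[20,21)$, $G$ is rejected, and $H$ preempts $E$. So $F$ wins.

If $F$ bids $5$, then $F$ takes $[19,20)$, $E$ is rejected, $G$ takes $[20,21)$, and $H$ preempts $F$. The channel is now full, so $F$ loses.

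Let $p$ and $p'$ be the payments of $F$ in the two runs. Truthfulness at value $3$ requires $p-p'\le3$, and at value $5$ it requires $p-p'\ge5$. These cannot both hold.
\end{IEEEproof}

\subsection{Allocation and Payment Calculation}

A truthful replacement comes from the rounding of Briest, Krysta and V\"ocking \cite{bkv} and the iterative packing of Chekuri and Gamzu \cite{cg}. Assume that the data are rational and that values and bids are integers, measured in units of the minimum bid size. Give a set $X$ of jobs the score
\[
\sigma(X)=\max_{q\in\{1,2,4,\dots\}}\ q\sum_{j\in X}\min\{\lfloor v_j/q\rfloor,\,4N\}.
\]
For $i=1,\dots,M$, the \emph{candidates} are the sets of eligible, still unserved jobs that can be served together on $s_i$. Serve on $s_i$ a candidate $X_i$ of maximum score. Among ties, take the lexicographically smallest indicator vector, under a fixed numbering of the jobs.

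Losers pay nothing. Each winner pays its \emph{critical value} \cite{los}, the least bid with which it would win at its reported length.

\subsection{Theoretical Analysis}

For the running time we use Lawler's algorithm \cite{lawler}. Given $n$ jobs with arrivals, deadlines, lengths and nonnegative integer weights of sum $W$, it computes in $O(n^3W^2)$ time the largest weight that one always-available machine can complete, with interruptions allowed.

\begin{theorem}\label{thm:truth}
With integer bids and public windows, this auction is truthful, runs in polynomial time, and has approximation factor $3$.
\end{theorem}

\begin{IEEEproof}
\emph{Efficiency.} Clearly $\sigma(X)\le v(X)$. For nonempty $X$, let $m$ be its largest bid, and take the least power of two $q\ge1$ with $4Nq\ge m$. The cap $4N$ then has no effect. Rounding loses nothing if $q=1$, and at most $Nq<m/2$ otherwise. Hence $v(X)\le2\sigma(X)$.

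Let $O_i$ be the set that an optimal allocation serves on $s_i$. Then $O_i\setminus\A$ was a candidate on $s_i$, so $v(O_i\setminus\A)\le2\sigma(X_i)\le2v(X_i)$. Summing over $i$ gives $\OPT\le3v(\A)$.

\emph{Truthfulness.} Let $j$ raise its bid or shorten its length. For a given set of unserved jobs, candidates containing $j$ remain candidates and their scores do not fall. Sets omitting $j$ are unaffected. So the new choice either contains $j$ or equals the old choice. By induction over channels, if $j$ loses after the change, then the whole run is unchanged and $j$ lost before.

Thus $j$ wins at length $t$ exactly when its bid is at least a threshold $p(t)\in[0,\infty]$, and $p$ is nondecreasing. The true report $(v,t)$ earns $\max\{0,v-p(t)\}$. A report with length $t'\ge t$ earns $0$ or $v-p(t')$, and one with $t'<t$ earns at most $0$.

\emph{Time.} The map $x\mapsto|A_i\cap(-\infty,x)|$ turns $s_i$ into an always-available machine. For each $q$ the rounded weights sum to at most $4N^2$, and they vanish once $q$ exceeds the largest bid. Lawler's algorithm therefore finds the maximum score in polynomial time.

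To obtain $X_i$, go through the jobs in order and discard each one whose removal leaves this maximum unchanged. The earliest-deadline-first rule then schedules $X_i$. Binary search finds the payments.
\end{IEEEproof}

\section{Literature Reviews}\label{sec:lit}

The closest work is \cite{huang}, which contains the only earlier analysis of PVG known to us. The algorithm and the constant are theirs. So is the idea of paying for two rejected jobs by the rejection rule and for the rest by density.

Their inequality (11) applies this idea to one accepted job at a time. It asserts that a job of weight $v$ rejects weight at most $(2\beta+1)v$ from the optimal allocation. To see that this can fail, take one channel available during $[0,2n+1)$, and a job of weight $3n$ and length $n$ with that window. Add $n+1$ unit-length jobs with window $[0,n+1)$, one of weight $2$ and the others of weight $1$. All jobs can be served together. In PVG, however, the job of weight $2$ is the sole blocker of all $n$ jobs of weight $1$. Lemma~\ref{lem:main} avoids the problem by comparing lengths over the whole channel.

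Preemption by a factor $\beta$, and the accounting of preempted weight, go back at least to the Admission algorithm of Bar-Noy, Guha, Naor and Schieber \cite{bgns} for jobs without interruptions. Our deletion step adapts the classical fact that an interval cover can be thinned until no point is covered three times. Integration over density thresholds is also standard. What we add is the deletion in reverse order of placement, which gives one set $C$ that works for all thresholds.

Other algorithms achieve better ratios. Lawler's dynamic program \cite{lawler} solves the single-machine problem in pseudopolynomial time, and Pruhs and Woeginger \cite{pw} give a fully polynomial approximation scheme. Recent results for several machines are reviewed in \cite{kk}. Sun et al.\ \cite{sun} study auctions with spatial reuse and fixed time intervals. These results do not bound the ratio of PVG. Theorem~\ref{thm:truth} claims no new technique: it combines \cite{bkv,cg,lawler}, and its monotonicity argument is the loser-independence of \cite{cg}.

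\section{Conclusion}\label{sec:con}

The factor $6+4\sqrt2$ of PVG follows from one lemma, proved by deleting rejected jobs in reverse order of placement and comparing lengths. PVG is not truthful at the parameter that gives this factor, but another polynomial-time auction is truthful with factor $3$ for integer bids and public windows.

Two questions remain. One is whether $6+4\sqrt2$ is tight for PVG. The other is whether a truthful constant-factor auction can meet the specific running time stated for PVG in \cite{huang}; we do not claim that bound for the auction of Section~\ref{sec:truth}.

\end{document}
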